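# Hamburger's theorem in non-commuting variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anshelevich expanded the moment generating function of a state in $d$ non-commuting variables into a formal matricial continued fraction. We determine when this fraction converges completely, in the sense of Hamburger, at Hermitian matrix pencils whose constant term has positive definite imaginary part. No growth, traciality or faithfulness assumption is made on the state. For $d\ge2$, the largest truncation error over normalized pencils of all sizes is given exactly by a finite semidefinite program. This error tends to zero if and only if a basis-free form of Carleman's condition holds. For $d\ge 2$, complete convergence at each pencil separately is strictly weaker, and is equivalent to the essential self-adjointness of all Hermitian pencils. For commuting variables, both properties are equivalent to the existence of an ultradeterminate representing measure.

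## 1. Introduction

The moment problem began as a question about the convergence of a continued fraction [Sti94, Ham20]. A state $\mu$ on $\mathbb C[x]$ with Jacobi parameters $\alpha_n,\beta_n$ has the formal Cauchy transform

$$\sum_{n\ge0}\frac{\mu[x^n]}{b^{n+1}}=\cfrac1{b-\beta_0-\cfrac{\alpha_1^2}{b-\beta_1-\cdots}}.$$

Cut the fraction at depth $n$, and replace its tail by the Cauchy transform of an arbitrary probability measure. For $\operatorname{Im}b=y>0$, the resulting values are dense in a disc of diameter

$$\frac1y\Big(\sum_{l=0}^n|p_l(b)|^2\Big)^{-1},\tag{1}$$

where the $p_l$ are the orthonormal polynomials. The fraction *converges completely* if these discs shrink to a point. Hamburger's theorem says that this happens exactly when only one measure has the given moments. Carleman's condition $\sum1/\alpha_n=\infty$ is sufficient, but not necessary. See [Akh65, Sim98].

In his work on Boolean Appell polynomials, Anshelevich [Ans09] found such an expansion for states in $d$ non-commuting variables which have monic orthogonal polynomials. Its $n$th level consists of matrices of size $d^n$, and it is an identity of formal power series. In this paper we find out when it converges. We substitute Hermitian matrices $a_1,\dots,a_d$ for the indeterminates, and a matrix with positive definite imaginary part for $b$. The fraction should then compute the expectation of

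$$\Big(b\otimes1-\sum_j a_j\otimes x_j\Big)^{-1}.$$

Matrices of all sizes are needed to separate states, so one can ask for convergence at each argument, or uniformly in the argument and its size. We answer both questions for arbitrary states.

The first result replaces formula (1). Let $\Delta_n(y)$ be the diameter of the set of values at depth $n$, maximized over all arguments with $\operatorname{Im}b=y$ and $\|a_j\|\le1$. For $d\ge2$, we show that $y\Delta_n(y)$ equals the value of an explicit semidefinite program on the polynomials of degree at most $n$ (Theorem 1).

The main result (Theorem 2) is that $\Delta_n(y)\to0$ if and only if the polynomials have an orthonormal basis $\{p_l\}$, and there are numbers $\nu_l\to\infty$, such that each of the $d$ matrices

$$\big((\nu_l-\nu_m)\,\varphi[p_l^*x_jp_m]\big)_{l,m}\tag{2}$$

is bounded on $\ell^2$. In one variable, Carleman's condition says that the usual orthonormal polynomials and $\nu_l=\sum_{m\le l}1/\alpha_m$ will do. So once the basis is allowed to vary, Carleman's condition becomes necessary as well as sufficient, in any number of variables. It is also equivalent to a dimension-free method of moments, and to the essential self-adjointness of all operator pencils with bounded coefficients and a possibly unbounded constant term. For a family of states indexed by trees, no change of basis is needed: Carleman's series must diverge along every branch.

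For $d\ge2$, complete convergence at each argument separately is a strictly weaker property. It is equivalent to the essential self-adjointness of all Hermitian matrix pencils (Theorem 3). For commuting variables the two properties coincide, and they characterize the ultradeterminate measures of Fuglede [Fug83].

Jacobi matrices in non-commuting variables were studied in [BC04, Ans08], and a different Christoffel function, for bounded traces, in [BMV21]. Moment problems on general $*$-algebras, and the role of self-adjointness in their uniqueness, go back at least to Dubois-Violette [DV75]. For one fixed pencil, our fraction is that of a block Jacobi matrix, a setting in which Weyl balls and Carleman's test are classical [Ber68, FKKM21]. That theory bounds the error from above. It does not bound it from below, because an admissible tail must come from a $d$-tuple of operators, and a general boundary condition does not. The lower bounds, and with them the necessity statements, are to our knowledge new.

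Several ideas are borrowed. Deducing self-adjointness from almost commuting cutoffs is a standard argument; see [MR16]. The duality between such cutoffs and trace class solutions of a divergence equation appears in [Voi90]. Lemma 3 is a Hermitian version of the realization arguments used in systems theory [BGM06] and in quantum query complexity [BY23]. The weights in Theorem 1 are operator analogs of those of Agmon [Agm82].

Section 2 fixes the notation. The truncation error is computed in Section 3. Uniform convergence is treated in Section 4 and pointwise convergence in Section 5. Section 6 discusses trees, commuting variables and products.

## 2. Preliminaries

**2.1. States.** Throughout, $\varphi$ is a state on $\mathbb C\langle x_1,\dots,x_d\rangle$, with $x_j^*=x_j$. Let $\mathcal D$ be the quotient of the polynomials by the null space of $\langle p,q\rangle=\varphi[p^*q]$. Let $\mathcal H$ be its completion and $\xi$ the class of $1$. Left multiplication by $x_j$ is a symmetric operator $X_j:\mathcal D\to\mathcal D$.

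Inner products are linear in the second argument. We write $v^*=\langle v,\cdot\rangle$ for a vector $v$, and $\operatorname{Im}S=(S-S^*)/2i$ for an operator $S$.

**2.2. Jacobi parameters.** Let $\mathcal D_n$ be the image of the polynomials of degree at most $n$, and let $\mathcal H_n=\mathcal D_n\ominus\mathcal D_{n-1}$. Denote the projections onto these spaces by $P_n$ and $Q_n$. We use the same letters for $1\otimes P_n$ and $1\otimes Q_n$, and we extend operators on subspaces by zero. Each $X_j$ is block tridiagonal, with blocks

$$\beta_j^{(n)}=Q_nX_jQ_n,\qquad\alpha_j^{(n)}=Q_nX_jQ_{n-1}.$$

Put $X_j^{(n)}=P_nX_jP_n$.

**2.3. Matrix arguments.** A *point* of size $k$ is a tuple $z=(b,a_1,\dots,a_d)$ of $k\times k$ matrices with $a_j=a_j^*$ and $\operatorname{Im}b>0$. For a tuple $\mathbf Y$ of bounded self-adjoint operators with a distinguished unit vector $\eta$, let

$$\Lambda_{\mathbf Y}(z)=b\otimes1-\sum_ja_j\otimes Y_j,\qquad R_{\mathbf Y}(z)=\Lambda_{\mathbf Y}(z)^{-1},\qquad G_{\mathbf Y}(z)=(1\otimes\eta^*)R_{\mathbf Y}(z)(1\otimes\eta).$$

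Then $\|R_{\mathbf Y}(z)\|\le\|(\operatorname{Im}b)^{-1}\|$. The tuple $z^\sharp=(-b^*,-a_1,\dots,-a_d)$ is again a point, and $\Lambda_{\mathbf Y}(z)^*=-\Lambda_{\mathbf Y}(z^\sharp)$. The same formulas define $\Lambda_{\mathbf X}(z)$ and its formal adjoint on $\mathbb C^k\otimes\mathcal D$.

For $y>0$, let $\Pi_y$ be the set of points of all sizes with $\operatorname{Im}b=y\cdot1$ and $\|a_j\|\le1$. For invertible $c$ we have $G(z)=c\,G(c^*zc)\,c^*$. In this way every point reduces to a point of some $\Pi_y$.

**2.4. The continued fraction and its tails.** For a point $z$, put $\boldsymbol\beta_n=\sum_ja_j\otimes\beta_j^{(n)}$ and $\boldsymbol\alpha_n=\sum_ja_j\otimes\alpha_j^{(n)}$. The continued fraction of $\varphi$ is the expression for $g_0$ obtained by iterating

$$g_l=\big(b\otimes1-\boldsymbol\beta_l-\boldsymbol\alpha_{l+1}^*\,g_{l+1}\,\boldsymbol\alpha_{l+1}\big)^{-1}\quad\text{on }\mathbb C^k\otimes\mathcal H_l.\tag{3}$$

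If $\varphi$ has monic orthogonal polynomials, $b=1$, and the $a_j$ are indeterminates, this is the fraction of [Ans09], up to the normalization of the polynomials.

A *tail at depth* $n\ge1$ is a tuple $\mathbf Z$ of bounded self-adjoint operators on a Hilbert space $\mathcal E\supset\mathcal H_n$. We terminate (3) by taking for $g_n$ the compression of $R_{\mathbf Z}(z)$ to $\mathbb C^k\otimes\mathcal H_n$.

A *solution of order* $n$ is a tuple $\mathbf Y$ of bounded self-adjoint operators, on a Hilbert space containing $\mathcal D_n$, which agrees with $\mathbf X$ on $\mathcal D_{n-1}$. Its distinguished vector is $\xi$.

**Lemma 1.** *Up to unitary equivalence, the solutions of order $n$ are the bounded tuples whose moments of degree at most $2n$ are those of $\varphi$. The values of the fraction terminated at depth $n$ are the matrices $G_{\mathbf Y}(z)$, where $\mathbf Y$ runs over these solutions.*

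*Proof.* The moments of $(\mathbf Y,\eta)$ agree with $\varphi$ up to degree $2n$ exactly when $p\mapsto p(\mathbf Y)\eta$ defines an isometry on $\mathcal D_n$. This gives the first statement. Solutions correspond to tails through

$$Y_j=X_j^{(n-1)}+\alpha_j^{(n)}+\alpha_j^{(n)*}+Z_j\quad\text{on }\mathcal D_{n-1}\oplus\mathcal E,$$

and (3) is then the Schur complement formula. All the inverses exist because the imaginary parts are strictly positive. ∎

**Definition 1.** Let

$$\delta_n(z)=\sup\|G_{\mathbf Y}(z)-G_{\mathbf Y'}(z)\|,\qquad\Delta_n(y)=\sup_{z\in\Pi_y}\delta_n(z),$$

where $\mathbf Y,\mathbf Y'$ run over the solutions of order $n$. Both quantities are non-increasing in $n$. The fraction *converges completely at $z$* if $\delta_n(z)\to0$. The state is *uniformly determinate* if $\Delta_n(y)\to0$ for every $y>0$.

**2.5. Cutoffs.** Let $\mathcal A_n$ be the space of self-adjoint operators with $A=P_nAP_n$. For $A\in\mathcal A_{n-1}$, the commutator $[X_j,A]$ extends to the finite rank operator

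$$X_jA-(X_jA)^*=[X_j^{(n)},A].$$

A *cutoff sequence* is a sequence of contractions $A_m\in\bigcup_n\mathcal A_n$ such that $A_m\xi\to\xi$ and $\|[X_j,A_m]\|\to0$ for all $j$.

**Lemma 2.**

(a) *A cutoff sequence converges strongly to the identity.*

(b) *Suppose that $\varphi$ is integration against a measure $\mu$ on $\mathbb R^d$, and that the polynomials are dense in $L^2((1+|x|^2)\mu)$. Then a cutoff sequence exists.*

*Proof.* (a) A weak limit point $A$ satisfies $A\xi=\xi$ and $\langle q,AX_jp\rangle=\langle X_jq,Ap\rangle$ for $p,q\in\mathcal D$. By induction on the degree, $Ap=p$. Contractions which converge weakly to the identity converge strongly.

(b) Here $\mathcal H=L^2(\mu)$. Tile a large cube by cubes of side $\varepsilon$, and let $f_l$ be the normalized indicators of the tiles of positive measure. The projection $A_0=\sum f_lf_l^*$ satisfies $\|[X_j,A_0]\|\le\varepsilon$, and $A_0\xi$ is close to $\xi$. Replace each $f_l$ by a polynomial close to it in $L^2((1+|x|^2)\mu)$. This changes $A_0$ and each $X_jA_0$ arbitrarily little in norm. Finally, divide the new operator by its norm. ∎

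## 3. The truncation error

**3.1. The formula.** The second factor in (1) is the squared distance from $1$ to $(b-x)\mathcal D_{n-1}$. Accordingly, put

$$\kappa_n(y)=\sup_{z\in\Pi_y,\ \|e\|=1}\operatorname{dist}\big(e\otimes\xi,\ \Lambda_{\mathbf X}(z)(\mathbb C^k\otimes\mathcal D_{n-1})\big)^2.$$

Let $\lambda_n(y)$ be the infimum of the numbers $\lambda\ge0$ for which there are $A\in\mathcal A_{n-1}$ and $B_1,\dots,B_d\in\mathcal A_n$ with

$$B_j\ge\pm i[X_j,A],\qquad\xi\xi^*+\frac1{2y}\sum_jB_j\le A+\lambda P_n.\tag{4}$$

**Theorem 1.** *For every state, every $n\ge1$ and every $y>0$, we have $y\Delta_n(y)\le\kappa_n(y)=\lambda_n(y)$. If $d\ge2$, then*

$$\Delta_n(y)=\frac{\lambda_n(y)}y.$$

**Remark 1.** Suppose that the Hankel matrix $\mathsf H_n=(\varphi[x_{\vec u}^*x_{\vec v}])_{|\vec u|,|\vec v|\le n}$ is invertible. Write operators as combinations of the rank one operators formed from two monomials. Then $X_j$ acts by a shift of indices, $\xi\xi^*$ is a matrix unit, and $P_n$ becomes $\mathsf H_n^{-1}$. So the state enters (4) only through the term $\lambda\mathsf H_n^{-1}$.

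In the rest of this section, $P=P_{n-1}$ and $Q=Q_n$.

**3.2. Currents.** Identify $w=\sum e_l\otimes w_l\in\mathbb C^k\otimes\mathcal V$ with the operator $W:\mathbb C^k\to\mathcal V$ whose columns are the $w_l$. Then $a\otimes Z$ acts by $W\mapsto ZWa^t$. For $z\in\Pi_y$, write $b^t=h+iy$ and $a_j^t=c_j$. The equation $\Lambda_{\mathbf Z}(z)w=f$ becomes

$$W(h+iy)-\sum_jZ_jWc_j=F.\tag{5}$$

The following lemma eliminates $h$.

**Lemma 3.** *Let the $Z_j$ be self-adjoint operators on a finite-dimensional space $\mathcal V$, let the $c_j$ be Hermitian matrices, and let $W,F:\mathbb C^k\to\mathcal V$. If (5) holds for a Hermitian $h$, then*

$$2y\,WW^*+i\sum_j[Z_j,Wc_jW^*]=2\operatorname{Im}(FW^*).\tag{6}$$

*Conversely, if $W$ is onto and (6) holds, then (5) holds for some Hermitian $h$.*

*Proof.* Put $M=F-iyW+\sum Z_jWc_j$. Equation (5) says that $Wh=M$, and (6) says that $MW^*$ is self-adjoint. The first implies the second. For the converse, choose a right inverse $V$ of $W$, and take $h=VM+M^*V^*-VMW^*V^*$. ∎

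A *current* is a tuple $(T,T_1,\dots,T_d)$ of self-adjoint operators with $-T\le T_j\le T$ and $\operatorname{Tr}T\le1$. For a current, $T_j=T^{1/2}c_jT^{1/2}$, where the $c_j$ are self-adjoint contractions on the closure of the range of $T$. A current on $\mathcal D_n$ is *balanced* if

$$P\Big(2yT+i\sum_j[X_j^{(n)},T_j]\Big)P=0.\tag{7}$$

**Proposition 1.** *Both $\kappa_n(y)$ and $\lambda_n(y)$ equal the maximum of $\langle\xi,T\xi\rangle$ over the balanced currents on $\mathcal D_n$.*

*Proof.* The program (4) is strictly feasible: take $A=0$, $B_j=P_n$ and $\lambda$ large. So its value equals that of its dual, and the dual value is attained [VB96]. Introduce multipliers $U_j^\pm\ge0$ for the first constraints and $T\ge0$ for the last one.

The Lagrangian is bounded below in $B_j$ and $\lambda$ exactly when $U_j^++U_j^-=T/2y$ and $\operatorname{Tr}T\le1$. With $T_j=2y(U_j^+-U_j^-)$, this says that we have a current. The remaining terms are

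$$\langle\xi,T\xi\rangle-\operatorname{Tr}\Big[A\Big(T+\frac i{2y}\sum_j[X_j^{(n)},T_j]\Big)\Big].$$

They are bounded below in $A$ exactly when (7) holds. This proves the claim for $\lambda_n$.

Passing to orthogonal complements, and exchanging $z$ with $z^\sharp$, we get

$$\kappa_n(y)=\sup\big\{|\langle e\otimes\xi,w\rangle|^2:\ z\in\Pi_y,\ \|e\|=1,\ w\in\mathbb C^k\otimes\mathcal D_n,\ \|w\|\le1,\ P\Lambda_{\mathbf X}(z)w=0\big\}.\tag{8}$$

For such a $w$, Lemma 3 shows that $T=WW^*$, $T_j=Wc_jW^*$ is a balanced current. Moreover $\sup_e|\langle e\otimes\xi,w\rangle|^2=\langle\xi,T\xi\rangle$. So $\kappa_n\le\lambda_n$.

Conversely, take a balanced current, and let $E$ be the operator in parentheses in (7). Since $PEP=0$, we have $E=2\operatorname{Im}K$ for $K=i(QE-\frac12QEQ)$. For $\varepsilon>0$, consider the block rows

$$W=[\,T^{1/2},\ \varepsilon\,],\qquad F=[\,0,\ iy\varepsilon+\varepsilon^{-1}K\,]$$

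and the contractions $c_j\oplus0$. They satisfy (6) for $\mathbf Z=\mathbf X^{(n)}$, and $W$ is onto. As $PK=0$, Lemma 3 gives $z\in\Pi_y$ with $\|P\Lambda_{\mathbf X}(z)w\|=O(\varepsilon)$.

Since $\|\Lambda_{\mathbf X}(z)^*q\|\ge y\|q\|$ for $q\in\mathbb C^k\otimes\mathcal D_{n-1}$, the vector $w$ lies within $O(\varepsilon)$ of the kernel of $P\Lambda_{\mathbf X}(z)$ in $\mathbb C^k\otimes\mathcal D_n$. Also $\|w\|^2\le1+O(\varepsilon^2)$ and $\|W^*\xi\|^2\ge\langle\xi,T\xi\rangle$. Letting $\varepsilon\to0$ in (8) gives $\kappa_n\ge\langle\xi,T\xi\rangle$. ∎

**3.3. The upper bound.** Let $z\in\Pi_y$ and $\Lambda=\Lambda_{\mathbf X}(z)$, and let $e,e'$ be unit vectors. Write

$$e\otimes\xi=\Lambda q+r,\qquad e'\otimes\xi=\Lambda^*q'+r',$$

with $q,q'\in\mathbb C^k\otimes\mathcal D_{n-1}$ and $\|r\|^2,\|r'\|^2\le\kappa_n(y)$. For any solution $\mathbf Y$ of order $n$,

$$\langle e',G_{\mathbf Y}(z)e\rangle=\langle e'\otimes\xi,q\rangle+\langle q',r\rangle+\langle r',R_{\mathbf Y}(z)r\rangle.$$

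By the Cayley transform, $R_{\mathbf Y}(z)=(1+U)/2iy$ with $U$ unitary. The only term which depends on $\mathbf Y$ is therefore $\langle r',Ur\rangle/2iy$. Hence $y\Delta_n(y)\le\kappa_n(y)$.

**3.4. The lower bound.** Let $d\ge2$. We may assume that $\kappa_n(y)>0$, so that $\mathcal H_n\ne0$. We first choose two bound-attaining boundary conditions, which need not come from tails. Then we simulate them by tails, at the price of enlarging the point.

*Step 1: two boundary conditions.* Take $z_0$, $e$ and a unit vector $w$ as in (8), and put $\rho=|\langle e\otimes\xi,w\rangle|$. Let $z=z_0\oplus z_0^\sharp$ and $\Lambda=\Lambda_{\mathbf X^{(n)}}(z)$. The map

$$\Lambda q\mapsto-\Lambda^*q,\qquad q\in\mathbb C^{2k}\otimes\mathcal D_{n-1},$$

is an isometry between subspaces of $\mathbb C^{2k}\otimes\mathcal D_n$. Its domain is orthogonal to $w^-=0\oplus w$, and its range is orthogonal to $w^+=w\oplus0$. Extend it to unitaries $U_\pm$ which agree on the orthogonal complement of $w^-$ and satisfy $U_\pm w^-=\pm w^+$. Put

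$$f=(0\oplus e)\otimes\xi,\qquad f'=(e\oplus0)\otimes\xi,\qquad u_\pm=\frac{(1+U_\pm)f}{2iy}.$$

Then

$$P\Lambda u_\pm=f,\qquad y\|u_\pm\|^2=\operatorname{Im}\langle u_\pm,f\rangle,\qquad|\langle f',u_+-u_-\rangle|=\rho^2/y.\tag{9}$$

The first identity follows from $(1+U_\pm^*)\Lambda^*q=-2iyq$, and the second from $\|2iyu_\pm-f\|=\|f\|$. The third follows from $u_+-u_-=\langle w^-,f\rangle w^+/iy$.

Let $\mathcal V=\mathcal D_n\oplus\mathcal D_n$ and $\widehat X_j=X_j^{(n)}\oplus X_j^{(n)}$, and let $P,Q$ act on both summands. Let $W_0,F_0:\mathbb C^{2k}\to\mathcal V$ correspond to $u_+\oplus u_-$ and $f\oplus f$. Put $T=W_0W_0^*$ and $T_j=W_0c_jW_0^*$, with the $c_j$ taken from $z$.

By (9), the left side of (5) for $W_0$ and $\widehat{\mathbf X}$ equals $F_0-K$, where $K=QK$. So Lemma 3 gives

$$2yT+i\sum_j[\widehat X_j,T_j]+E=2\operatorname{Im}(F_0W_0^*),\qquad E=2\operatorname{Im}(KW_0^*).\tag{10}$$

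We have $PEP=0$. By (10) and the second identity in (9), the compression of $E$ to each of the two summands of $\mathcal V$ has trace zero.

*Step 2: the tails.* Let $\mathcal F$ be a new copy of $\mathcal H_n\oplus\mathcal H_n$, and let $J:\mathcal V\to\mathcal F$ be the natural partial isometry with $J^*J=Q$. Choose an orthonormal basis in each summand of $\mathcal F$. Let $\Gamma_1$ be the direct sum of the two matrices all of whose entries are $1$. Let $\Gamma_2$ be diagonal on $\mathcal F$, with distinct non-zero real entries. The commutant of $\{\Gamma_1,\Gamma_2\}$ is spanned by the projections onto the two summands.

For large $s$, define on $\mathcal V\oplus\mathcal F$

$$Z_1=\widehat X_1+s(J+J^*+\Gamma_1),\qquad Z_2=\widehat X_2+s^2\Gamma_2,\qquad Z_j=\widehat X_j\quad(j\ge3).$$

Then $\mathbf Z=\mathbf Y^+\oplus\mathbf Y^-$, where both $\mathbf Y^\pm$ are solutions of order $n$. We claim that there are self-adjoint $S_j=O(1/s)$ such that

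$$i\sum_j[Z_j-\widehat X_j,\ T_j+S_j]=E.\tag{11}$$

The operator $JEJ^*$ has trace zero on each summand of $\mathcal F$, so it is orthogonal to the commutant above. Hence

$$JEJ^*=i[\Gamma_1,D_1]+i[\Gamma_2,D_2]$$

for some self-adjoint $D_1,D_2$ on $\mathcal F$. Put $C_1=-JKW_0^*$ and

$$S_1=s^{-1}(C_1+C_1^*+D_1),\qquad S_2=s^{-2}(C_2+C_2^*+D_2),\qquad S_j=0\quad(j\ge3),$$

where $C_2:\mathcal V\to\mathcal F$ is still to be chosen. The blocks of the left side of (11) are as follows.

- On $\mathcal V$, it is $i(J^*C_1-C_1^*J)=E$.
- On $\mathcal F$, it is $i(JC_1^*-C_1J^*)+i[\Gamma_1,D_1]+i[\Gamma_2,D_2]=-JEJ^*+JEJ^*=0$.
- From $\mathcal V$ to $\mathcal F$, it is $i(sJT_1+\Gamma_1C_1-D_1J+\Gamma_2C_2)$.

Since $\Gamma_2$ is invertible, the last block vanishes for a suitable $C_2=O(s)$. This proves the claim.

*Step 3: the enlarged point.* By (10) and (11),

$$2yT+i\sum_j[Z_j,T_j+S_j]=2\operatorname{Im}(F_0W_0^*)+E_s,\qquad E_s=i\sum_j[\widehat X_j,S_j]=O(1/s).$$

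Let $\varepsilon$ be a constant multiple of $s^{-1/2}$, chosen so that $\|S_j\|\le\varepsilon^2$. The block rows

$$W=[\,W_0,\ \varepsilon\,],\qquad F=[\,F_0,\ iy\varepsilon+iE_s/(2\varepsilon)\,]$$

and the Hermitian contractions $c_j\oplus\varepsilon^{-2}S_j$ satisfy (6) on $\mathcal V\oplus\mathcal F$, and $W$ is onto. Lemma 3 gives a point $z_s\in\Pi_y$ at which (5) holds.

The dimensions do not depend on $s$, the second blocks of $W$ and $F$ are $O(s^{-1/2})$, and $\|R_{\mathbf Z}(z_s)\|\le1/y$. After padding the vectors by zeros, we obtain

$$R_{\mathbf Y^\pm}(z_s)f=u_\pm+O(s^{-1/2}).$$

By (9), $\delta_n(z_s)\ge\rho^2/y-O(s^{-1/2})$. Let $s\to\infty$ and take the supremum in (8). This gives $y\Delta_n(y)\ge\kappa_n(y)$, and completes the proof of Theorem 1. ∎

## 4. Uniform determinacy

**4.1. The characterization.** A *number operator* is an operator $N:\mathcal D\to\mathcal D$ with two properties. It is diagonal in an orthonormal basis of the vector space $\mathcal D$. Its eigenvalues are non-negative, and only finitely many of them, counted with multiplicity, lie in any bounded interval. The matrices (2) are those of $[N,X_j]$.

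**Theorem 2.** *For any $d\ge1$ and any state $\varphi$, the following are equivalent.*

(a) *$\Delta_n(y)\to0$ for some $y>0$.*

(b) *$\varphi$ is uniformly determinate.*

(c) *Whenever bounded tuples $(\mathbf Y^m,\eta_m)$ converge in moments to $\varphi$, the functions $G_{\mathbf Y^m}$ converge uniformly on each $\Pi_y$. The norms of the tuples need not stay bounded.*

(d) *For every self-adjoint operator $h$ on a Hilbert space $\mathcal K$, and all bounded self-adjoint operators $a_j$ on $\mathcal K$, the operator*
$$h\otimes1-\sum_ja_j\otimes X_j$$
*is essentially self-adjoint on the algebraic tensor product $\operatorname{dom}(h)\otimes\mathcal D$.*

(e) *There is a cutoff sequence.*

(f) *There is a number operator $N$ such that every $[N,X_j]$ is bounded.*

*Proof.* We prove (a)⇒(e)⇒(c)⇒(b), then (e)⇒(d)⇒(b), and finally (e)⇔(f). The implication (b)⇒(a) is trivial.

**(a)⇒(e).** If $d=1$, Hamburger's theorem shows that $\varphi$ has a unique representing measure $\mu$. By a theorem of M. Riesz, uniqueness is equivalent to the density of the polynomials in $L^2((1+x^2)\mu)$; see [Akh65, Fug83]. So Lemma 2(b) applies.

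Let $d\ge2$. By Theorem 1, for every $\lambda>0$ the system (4) is solvable for some $n$. Put $M=A+2\lambda$ on $\mathcal D_n$. Since $B_j\ge0$,

$$M\ge\xi\xi^*+\lambda,\qquad\pm i[X_j^{(n)},M]\le2yM.$$

Apply the operator decreasing function

$$\ell(t)=\log(1+1/t)=\int_0^1\frac{ds}{t+s}.$$

We have $[X,(M+s)^{-1}]=-(M+s)^{-1}[X,M](M+s)^{-1}$. It follows that

$$\pm i[X_j^{(n)},\ell(M)]\le2y\int_0^1M(M+s)^{-2}\,ds\le2y.$$

Also $0\le\ell(M)\le\ell(\lambda)\le2\ell(2\lambda)$ and $\langle\xi,\ell(M)\xi\rangle\le\log2$.

So $A'=1-\ell(M)/\ell(2\lambda)$ is a self-adjoint contraction on $\mathcal D_n$. It vanishes on $\mathcal H_n$, and hence belongs to $\mathcal A_{n-1}$. It satisfies

$$\|[X_j,A']\|\le\frac{2y}{\ell(2\lambda)},\qquad\|A'\xi-\xi\|^2\le2-2\langle\xi,A'\xi\rangle\le\frac{2\log2}{\ell(2\lambda)}.$$

Letting $\lambda\to0$ produces a cutoff sequence.

**(e)⇒(c).** Fix a contraction $A\in\mathcal A_{n-1}$. Choose a linear lifting $\sigma$ of $\mathcal D_n$ to the polynomials with $\sigma(\xi)=1$, and put $J_mv=\sigma(v)(\mathbf Y^m)\eta_m$.

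Convergence of moments gives $J_m^*J_m\to1$. It also gives $Y_j^mJ_m-J_mX_j\to0$ on $\mathcal D_{n-1}$, since $x_j\sigma(v)-\sigma(X_jv)$ is a null polynomial. So $K_m=J_mA$ satisfies

$$Y_j^mK_m-K_mX_j^{(n)}=J_m[X_j,A]+o(1),\qquad K_m\xi-\eta_m=J_m(A\xi-\xi),\qquad K_m^*\eta_m\to A\xi.$$

Now use the resolvent identity

$$R_{\mathbf Y^m}(1\otimes K_m)-(1\otimes K_m)R_{\mathbf X^{(n)}}=R_{\mathbf Y^m}\Big(\sum_ja_j\otimes\big(Y_j^mK_m-K_mX_j^{(n)}\big)\Big)R_{\mathbf X^{(n)}}.$$

It yields

$$\limsup_m\ \sup_{\Pi_y}\|G_{\mathbf Y^m}-G_{\mathbf X^{(n)}}\|\le\frac2y\|A\xi-\xi\|+\frac1{y^2}\sum_j\|[X_j,A]\|.$$

By (e) the right side can be made arbitrarily small, so the sequence is uniformly Cauchy.

**(c)⇒(b).** Suppose that $\Delta_n(y)>c>0$ for all $n$. For each $n$, choose two solutions of order $n$ whose transforms differ by more than $c$ somewhere on $\Pi_y$. Listing these pairs one after another gives a sequence which violates (c).

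**(e)⇒(d).** Call the operator $L$. Suppose that $w$ is orthogonal to the range of $L+iy$, where $y=\pm1$. For $p\in\mathcal D$, put $w_p=(1\otimes p^*)w$. Then

$$\langle(h+iy)e,w_p\rangle=\sum_j\langle a_je,w_{X_jp}\rangle\qquad(e\in\operatorname{dom}h),$$

so $w_p\in\operatorname{dom}h$. Diagonalizing $A_m$, we see that $(1\otimes A_m)w$ is in the domain of $L$, and that $\langle w,(h\otimes1)(1\otimes A_m)w\rangle$ is real. Take imaginary parts in $\langle w,(L+iy)(1\otimes A_m)w\rangle=0$ to get

$$|\langle w,(1\otimes A_m)w\rangle|\le\tfrac12\sum_j\|a_j\|\,\|[X_j,A_m]\|\,\|w\|^2.$$

By Lemma 2(a), $w=0$.

**(d)⇒(b).** If (b) fails, Theorem 1 gives a $y$ for which $\lambda_n(y)$ is bounded away from zero. Take optimal currents from Proposition 1, and pass to a subsequence which converges in the weak operator topology. The limit is a current on $\mathcal H$ with $T\ne0$, and

$$2y\langle q,Tp\rangle+i\sum_j\big(\langle X_jq,T_jp\rangle-\langle q,T_jX_jp\rangle\big)=0\qquad(p,q\in\mathcal D).\tag{12}$$

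Let $V=T^{1/2}$, let $\mathcal K_0$ be the closure of its range, and write $T_j=Vc_jV$. On the dense subspace $V\mathcal D$ of $\mathcal K_0$, put

$$h_0Vp=iyVp+\sum_jc_jVX_jp.$$

Equation (12) says that $\langle Vq,h_0Vp\rangle=\langle h_0Vq,Vp\rangle$. This shows both that $h_0$ is well defined and that it is symmetric.

The operator $h_0\oplus(-h_0)$ has equal deficiency indices. Let $h$ be a self-adjoint extension of it on $\mathcal K=\mathcal K_0\oplus\mathcal K_0$, and extend the $c_j$ by zero. Since $V$ is Hilbert–Schmidt, the formula $\langle w,\bar e\otimes p\rangle=\langle e,Vp\rangle$ defines a non-zero vector $w\in\overline{\mathcal K}\otimes\mathcal H$. By construction, $w$ is orthogonal to the range of

$$(\bar h-iy)\otimes1-\sum_j\bar c_j\otimes X_j.$$

So (d) fails.

**(e)⇒(f).** Squaring the cutoffs, we may assume that $0\le A_m\le1$. For fixed $r$, put

$$A_m'=P_r+(1-P_r)A_m(1-P_r),\qquad D_m=(1-A_m)P_r,$$

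so that $A_m'-A_m=D_m+D_m^*-P_rD_m$. By Lemma 2(a), both $D_m$ and

$$X_jD_m=(1-A_m)X_jP_r-[X_j,A_m]P_r$$

tend to zero in norm. As $X_jP_r$ is bounded, $X_j(A_m'-A_m)\to0$ in norm. Thus the $A_m'$ form a cutoff sequence, and they equal the identity on $\mathcal D_r$.

We can therefore choose $r_1<r_2<\cdots$ and operators $A_m$ with

$$P_{r_m}\le A_m\le P_{r_{m+1}},\qquad\|[X_j,A_m]\|\le2^{-m}.$$

The sum $N=\sum_m(1-A_m)$ has finitely many non-zero terms on each vector of $\mathcal D$. It vanishes on $\mathcal D_{r_1}$. It preserves each $\mathcal D_{r_{m+1}}\ominus\mathcal D_{r_m}$, and lies between $m-1$ and $m$ there. So $N$ is a number operator, with $N\xi=0$ and $\|[N,X_j]\|\le1$.

**(f)⇒(e).** For $v\in\mathcal D$, the orbit $e^{itN}v$ stays in a finite-dimensional subspace of $\mathcal D$. Differentiation gives $\|[X_j,e^{itN}]\|\le|t|\,\|[X_j,N]\|$ on $\mathcal D$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi(0)=1$. By Fourier inversion, $\|[X_j,\chi(N/m)]\|=O(1/m)$. So $\chi(N/m)$ is a cutoff sequence. ∎

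For $d=1$, the proof shows that uniform determinacy is the same as ordinary determinacy.

**4.2. Carleman's conditions.** Both classical forms of Carleman's test extend to our setting. For commuting variables, the second one goes back to Nussbaum [Nus65]. Its proof below adapts the method of Bang [Ban53].

**Proposition 2.**

(a) *Let $\gamma_l=\sum_j\|\alpha_j^{(l)}\|$. Then*
$$\Delta_n(y)\le\frac2y\prod_{l=1}^n\frac{\gamma_l}{\gamma_l+y}.$$
*In particular, $\varphi$ is uniformly determinate if $\sum1/\gamma_l=\infty$.*

(b) *Let $M_l=\max_{|\vec u|=l}\varphi[x_{\vec u}^*x_{\vec u}]^{1/2}$. If $\sum M_l^{-1/l}=\infty$, then $\varphi$ is uniformly determinate.*

*Proof.* (a) If $\gamma_l=0$ for some $l\le n$, then $\mathcal D=\mathcal D_{n-1}$ and $\Delta_n=0$. Otherwise put $m_0=2$ and $m_l=m_{l-1}\gamma_l/(\gamma_l+y)$. Take

$$\lambda=m_n,\qquad A=\sum_{l<n}(m_l-m_n)Q_l,\qquad B_j=\sum_{l=1}^n(m_{l-1}-m_l)\|\alpha_j^{(l)}\|(Q_{l-1}+Q_l).$$

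Then $B_j\ge\pm i[X_j,A]$ and $\sum_jB_j=y\sum_{l=1}^nm_l(Q_{l-1}+Q_l)$. So (4) holds, and Theorem 1 applies.

(b) The Cauchy–Schwarz inequality gives $M_l^2\le M_{l-1}M_{l+1}$. Apart from the trivial case $\mathbf X=0$, the ratios $r_l=M_{l-1}/M_l$ are therefore positive and non-increasing. Carleman's inequality $\sum(r_1\cdots r_l)^{1/l}\le e\sum r_l$ shows that $\sum r_l=\infty$.

Let $\mathbf Y,\mathbf Y'$ be solutions of order $n$, and let $z=(h+iy,\mathbf a)\in\Pi_y$. Put $L_{\mathbf Y}=\Lambda_{\mathbf Y}(z)-iy$. For $|\vec u|\le n$, let $g_{\vec u}(t)$ be the difference between

$$e^{-ith}\,\big(1\otimes(X_{\vec u}\xi)^*\big)\,e^{itL_{\mathbf Y}}\,(1\otimes\xi)$$

and the same matrix for $\mathbf Y'$. Then $g_{\vec u}(0)=0$ and $\|g_{\vec u}\|\le2M_{|\vec u|}$. For $|\vec u|<n$ we also have $\|g_{\vec u}'\|\le\sum_j\|g_{(j,\vec u)}\|$. Put

$$\Phi(t)=\max_{|\vec u|\le n}\frac{\|g_{\vec u}(t)\|}{2^{|\vec u|+1}M_{|\vec u|}}.$$

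Suppose that $\Phi\le2^{-m}$ on $[0,t_0]$, where $1\le m\le n$. Let $S$ be the maximum of $\Phi$ on $[0,t_0+r_m/(4d)]$. On this interval, the terms with $|\vec u|\ge m$ are at most $2^{-m}$. By the differential inequality, the other terms are at most $2^{-m}+S/2$. Hence $S\le2^{-(m-1)}$.

Starting from $m=n$ and $t_0=0$, we find that $\Phi\le2^{-m}$ up to time $\frac1{4d}\sum_{l=m+1}^nr_l$. Finally,

$$G_{\mathbf Y}(z)-G_{\mathbf Y'}(z)=-i\int_0^\infty e^{-yt}e^{ith}g_\emptyset(t)\,dt,$$

and so

$$y\Delta_n(y)\le2^{1-m}+2\exp\Big(-\frac y{4d}\sum_{l=m+1}^nr_l\Big).$$

Let $n\to\infty$ and then $m\to\infty$. ∎

**Remark 2.** If the $\gamma_l$ are bounded, as they are for the free Meixner states of [Ans09], part (a) gives geometric convergence on $\Pi_y$. The rate does not depend on the size of the matrices or on the diagonal Jacobi parameters.

## 5. Pointwise convergence

**Theorem 3.** *Let $d\ge2$. The continued fraction converges completely at every point if and only if every pencil $L=\sum a_j\otimes X_j$ with Hermitian matrix coefficients is essentially self-adjoint on $\mathbb C^k\otimes\mathcal D$. In that case its value is*

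$$(1\otimes\xi^*)(b\otimes1-\overline L)^{-1}(1\otimes\xi).$$

*Proof.* If $L$ is essentially self-adjoint, then $\Lambda_{\mathbf X}(z)$ has dense range. Write $e\otimes\xi=\Lambda_{\mathbf X}(z)q+r$ with $r$ small. Then $R_{\mathbf Y}(z)(e\otimes\xi)=q+R_{\mathbf Y}(z)r$ for all solutions of large order, and the same identity holds for $(b\otimes1-\overline L)^{-1}$. This proves sufficiency and identifies the limit.

For the converse, assume complete convergence at every point.

*Step 1.* We show that for $f,f'\in\mathbb C^k\otimes\mathcal D$ and points $z_1,\dots,z_m$ of size $k$, the number

$$\langle f',R_{\mathbf Y}(z_1)\cdots R_{\mathbf Y}(z_m)f\rangle\tag{13}$$

has a limit as the order of $\mathbf Y$ tends to infinity. The limit does not depend on the choice of solutions.

Form the direct sum of the $z_l$, and add $-\varepsilon$ to the block superdiagonal of its constant term. For small $\varepsilon$ this is a point. The upper right corner of its resolvent is $\varepsilon^{m-1}R_{\mathbf Y}(z_1)\cdots R_{\mathbf Y}(z_m)$. This settles the case $f,f'\in\mathbb C^k\otimes\xi$.

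Next, the function $\phi_t(x)=itx/(it-x)$ is affine in $(it-x)^{-1}$. It satisfies $|\phi_t|\le t$ and $|\phi_t(x)-x|\le x^2/t$. So for $q\in\mathcal D$, any vector $v$, and all solutions of large order,

$$\|\phi_t(Y_j)v-X_jq\|\le t\|v-q\|+\|X_j^2q\|/t.$$

By induction on the degree, each $q\in\mathcal D$ can be approximated by $F(\mathbf Y)\xi$, where $F$ is a fixed polynomial in the resolvents $(it-Y_j)^{-1}$. The approximation is uniform over solutions of large order. Tensored with the identity, these resolvents and their adjoints have the form $\pm R_{\mathbf Y}(z)$. So the general case of (13) follows.

In particular, fix $j$, $z$ and $f$, and consider the spectral measure of $1\otimes Y_j$ at the vector $R_{\mathbf Y}(z)f$. Its mass is bounded, and its Cauchy transform has the form (13) up to sign. Hence it converges vaguely to a finite measure $\nu_j$ which does not depend on the choice of solutions.

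*Step 2.* Suppose that some $L$ is not essentially self-adjoint. Changing the sign of $L$ if necessary, there is $w\ne0$ with $L^*w=-iw$. Let $z=(i,\mathbf a)$, and choose $f\in\mathbb C^k\otimes\mathcal D$ with $\langle w,f\rangle\ne0$.

We terminate the fraction by its own mirror image. On $\mathcal D_{n-1}\oplus\mathcal H_n\oplus\mathcal D_{n-1}$, put

$$Y_j=\begin{pmatrix}X_j^{(n-1)}&\alpha_j^{(n)*}&0\\ \alpha_j^{(n)}&0&-\alpha_j^{(n)}\\0&-\alpha_j^{(n)*}&-X_j^{(n-1)}\end{pmatrix}.$$

This is a solution of order $n$, and

$$\Lambda_{\mathbf Y}(z)^*(P_{n-1}w,\ Q_nw,\ P_{n-1}w)=(0,\ -iQ_nw,\ -2iP_{n-1}w).$$

For large $n$, pair this identity with $u_n=R_{\mathbf Y}(z)f$, and let $v_n$ be the third component of $u_n$. Since $Q_nw\to0$, we get $2i\langle w,v_n\rangle\to\langle w,f\rangle$. Pass to a subsequence along which $v_n$ converges weakly to some $v\in\mathbb C^k\otimes\mathcal H$. Then $\langle w,v\rangle\ne0$.

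The vector $w$ is orthogonal to $(\bigcap_j\ker a_j)\otimes\mathcal H$, so $v$ does not lie in this space. After relabeling the variables, there is a unit vector $g\in\mathcal D$ with

$$c=\|(a_1\otimes g^*)v\|>0.$$

*Step 3.* Place $g$ in the third summand, and adjoin a new unit vector $\omega$. Fix $\varepsilon>0$ with $\varepsilon\|a_1\|^2\|f\|\le c/2$. For $t\in\mathbb R$, replace $Y_1$ and $Y_2$ by

$$Y_1+\varepsilon(\omega g^*+g\omega^*),\qquad Y_2+t\,\omega\omega^*.$$

The new tuple $\mathbf Y^t$ is again a solution of order $n$.

Let $u_n^t=R_{\mathbf Y^t}(z)f$. The resolvent identity gives $\|u_n^t-u_n\|\le\varepsilon\|a_1\|\|f\|$. The $\omega$-component of the equation for $u_n^t$ is

$$(i-ta_2)(1\otimes\omega^*)u_n^t=\varepsilon(a_1\otimes g^*)u_n^t.$$

Therefore

$$\liminf_n\|(1\otimes\omega^*)u_n^t\|\ge\frac{\varepsilon c}{2\|i-ta_2\|}>0.$$

Since $Y_2^t\omega=t\omega$, Step 1 implies that $\nu_2(\{t\})>0$. This holds for every real $t$, which is impossible for a finite measure. ∎

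## 6. Examples

**6.1. Trees.** Take a rooted tree whose edges carry labels from $\{1,\dots,d\}$, with distinct labels at each vertex, and weights $C_e>0$. Let $X_j$ be the adjacency operator of the edges labeled $j$, with entries $\sqrt{C_e}$. Let $\varphi$ be the joint distribution of these operators at the root. Then $\mathcal D$ is the span of the vertices, and the $\sqrt{C_e}$ are the non-zero Jacobi parameters.

**Proposition 3.** *This state is uniformly determinate if and only if $\sum C_e^{-1/2}=\infty$ along every infinite branch.*

*Proof.* Give the edge $e$ the length $C_e^{-1/2}$. Suppose that all infinite branches have infinite length. By König's lemma, multiplication by the distance to the root is a number operator. Its commutator with $X_j$ is a direct sum of blocks of norm at most one, so Theorem 2(f) holds.

Conversely, if the edge $e=\{v,v'\}$ has label $j$, then

$$\langle v,[X_j,A]v'\rangle=\sqrt{C_e}\,\big(\langle v',Av'\rangle-\langle v,Av\rangle\big).$$

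Summing along an infinite branch of finite length $\ell$ gives $|\langle\xi,A\xi\rangle|\le\ell\max_j\|[X_j,A]\|$ for all $A\in\bigcup\mathcal A_n$. So there is no cutoff sequence. ∎

**Example 1.** Let $d=2$, and let the tree be a half-line whose labels alternate, starting with $1$. Let the $n$th edge have $\sqrt{C_e}=\alpha_n$. Each $X_j$ is a direct sum of finite blocks, and so is essentially self-adjoint.

(a) Let $\alpha_n=2^n$. Then $X_1+X_2$ is a Jacobi matrix whose recursion at $0$ is $w_{n+1}=-w_{n-1}/2$. All solutions of this recursion are square summable, so $X_1+X_2$ is not essentially self-adjoint [Sim98]. By Theorem 3, the fraction fails to converge completely at some point.

(b) Let $\alpha_n=n^2$ for odd $n$ and $\alpha_n=n^5$ for even $n$. By Proposition 3, the state is not uniformly determinate. Nevertheless, every Hermitian matrix pencil $L$ is essentially self-adjoint.

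Indeed, suppose that $L^*w=\pm iw$, and let $n$ be even. The equations at the two ends of the $n$th edge show that $a_2w_{n-1}$ and $a_2w_n$ are $O(n^{-3})$. Let $a_2^+$ be the pseudoinverse of $a_2$. Summation by parts gives

$$\sum_{l<n}\|w_l\|^2=n^5\,|\operatorname{Im}\langle w_{n-1},a_2w_n\rangle|\le n^5\,\|a_2^+\|\,\|a_2w_{n-1}\|\,\|a_2w_n\|=O(1/n).$$

Hence $w=0$. So the fraction converges completely at every point, while $\Delta_n(y)$ does not tend to zero for any $y$.

**6.2. Commuting variables.** A measure $\mu$ on $\mathbb R^d$ with finite moments is *ultradeterminate* if the polynomials are dense in $L^2((1+|x|^2)\mu)$ [Fug83]. For $d\ge2$, this is strictly stronger than being the only measure with these moments [BT91]. It becomes a uniqueness property once non-commuting solutions are admitted.

**Proposition 4.** *Let $d\ge2$, and suppose that $\varphi$ factors through the polynomials in commuting variables. The following are equivalent.*

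(a) *$\varphi$ is uniformly determinate.*

(b) *The continued fraction converges completely at every point.*

(c) *$\varphi$ is integration against an ultradeterminate measure.*

*Proof.* Lemma 2(b) and Theorem 2 give (c)⇒(a), and (a)⇒(b) is clear. Assume (b), so that all Hermitian pencils are essentially self-adjoint.

For $j\ne l$, the operators $S_\pm=X_j\pm iX_l$ satisfy $\|S_+v\|=\|S_-v\|$ on $\mathcal D$. The $2\times2$ pencil with zero diagonal and off-diagonal entries $S_\pm$ shows that $S_+^*=\overline{S_-}$. Hence $\overline{S_+}$ is normal, and the self-adjoint operators $\overline{X_j}$ commute strongly. Their joint spectral measure at $\xi$ is a representing measure $\mu$, and $\mathcal H=L^2(\mu)$.

Now take anticommuting Hermitian unitaries for the $a_j$. The graph norm of $L$ is then the norm of $\mathbb C^k\otimes L^2((1+|x|^2)\mu)$. This whole space lies in $\operatorname{dom}L^*=\operatorname{dom}\overline L$, which gives (c). ∎

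So for a positive functional on the polynomials on $\mathbb R^d$, the single condition $\lambda_n(1)\to0$ is equivalent to the existence of an ultradeterminate representing measure.

**6.3. Products.** Uniform determinacy behaves in the same way under all three universal products.

**Proposition 5.** *A Boolean, free or tensor product of finitely many states is uniformly determinate if and only if each factor is.*

*Proof.* Let $\mathcal D^r=\mathbb C\xi\oplus\mathring{\mathcal D}^r$ be the space of the $r$th factor. In each of the three products, the projection onto its closure maps $\mathcal D$ onto $\mathcal D^r$ and commutes with the variables of that factor. So a cutoff sequence for the product compresses to one for the factor.

Conversely, take the number operators of the factors constructed in the proof of Theorem 2, and add $1-\xi\xi^*$ to each. The resulting operators $N_r$ still have bounded commutators. They annihilate $\xi$, and they are at least $1$ on $\mathring{\mathcal D}^r$.

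In each product, $\mathcal D$ is the direct sum of $\mathbb C\xi$ and of spaces $\mathring{\mathcal D}^{r(1)}\otimes\cdots\otimes\mathring{\mathcal D}^{r(m)}$. Here $m=1$ in the Boolean case, neighboring indices differ in the free case, and the indices increase in the tensor case. Let $N\xi=0$, and let $N$ act on each such space as the sum of the $N_{r(l)}$ over the legs. This is a number operator. For a variable $X$ of the $r$th factor, $[N,X]$ is a direct sum of copies of $[N_r,X]$ and a zero operator. So Theorem 2(f) holds. ∎

In particular, a Boolean or free product of measures on the line is uniformly determinate exactly when each of the measures is determinate in Hamburger's sense.

## References

[Agm82] S. Agmon, *Lectures on exponential decay of solutions of second-order elliptic equations*, Princeton University Press, 1982.

[Akh65] N. I. Akhiezer, *The classical moment problem and some related questions in analysis*, Oliver & Boyd, 1965.

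[Ans08] M. Anshelevich, *Monic non-commutative orthogonal polynomials*, Proc. Amer. Math. Soc. 136 (2008); arXiv:math/0702157.

[Ans09] M. Anshelevich, *Appell polynomials and their relatives II. Boolean theory*, Indiana Univ. Math. J. 58 (2009); arXiv:0712.4185.

[Ban53] T. Bang, *The theory of metric spaces applied to infinitely differentiable functions*, Math. Scand. 1 (1953).

[BC04] T. Banks and T. Constantinescu, *Orthogonal polynomials in several non-commuting variables. II*, arXiv:math/0412528.

[Ber68] Ju. M. Berezanskii, *Expansions in eigenfunctions of selfadjoint operators*, American Mathematical Society, 1968.

[BGM06] J. A. Ball, G. Groenewald and T. Malakorn, *Bounded real lemma for structured noncommutative multidimensional linear systems and robust control*, Multidimens. Syst. Signal Process. 17 (2006).

[BMV21] S. T. Belinschi, V. Magron and V. Vinnikov, *Noncommutative Christoffel–Darboux kernels*, arXiv:2106.06212.

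[BT91] C. Berg and M. Thill, *Rotation invariant moment problems*, Acta Math. 167 (1991).

[BY23] A. Belovs and D. Yolcu, *One-way ticket to Las Vegas and the quantum adversary*, arXiv:2301.02003.

[DV75] M. Dubois-Violette, *A generalization of the classical moment problem on ∗-algebras with applications to relativistic quantum theory. I*, Comm. Math. Phys. 43 (1975).

[FKKM21] B. Fritzsche, B. Kirstein, S. Kley and C. Mädler, *The Weyl matrix balls corresponding to the matricial truncated Hamburger moment problem*, arXiv:2109.11900.

[Fug83] B. Fuglede, *The multidimensional moment problem*, Expo. Math. 1 (1983).

[Ham20] H. Hamburger, *Über eine Erweiterung des Stieltjesschen Momentenproblems*, I–III, Math. Ann. 81–82 (1920–21).

[MR16] B. Mesland and A. Rennie, *Nonunital spectral triples and metric completeness in unbounded KK-theory*, J. Funct. Anal. 271 (2016).

[Nus65] A. E. Nussbaum, *Quasi-analytic vectors*, Ark. Mat. 6 (1965).

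[Sim98] B. Simon, *The classical moment problem as a self-adjoint finite difference operator*, Adv. Math. 137 (1998).

[Sti94] T. J. Stieltjes, *Recherches sur les fractions continues*, Ann. Fac. Sci. Toulouse 8 (1894).

[VB96] L. Vandenberghe and S. Boyd, *Semidefinite programming*, SIAM Rev. 38 (1996).

[Voi90] D. Voiculescu, *On the existence of quasicentral approximate units relative to normed ideals. Part I*, J. Funct. Anal. 91 (1990).
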